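\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\title{Posterior Consistency without Sieves\\
in the Gaussian-Process-Based Partially Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A partially linear model with Gaussian process priors provides a posterior distribution for heterogeneous treatment effects. Horii and Chikahara showed that this posterior is strongly consistent in the $L_1$ metric, by way of sieves, metric entropy, and tail bounds for the derivatives of a Gaussian process. We give a short, self-contained proof that uses none of these. We multiply the likelihood by one function of the residuals, after which a single Gaussian integral controls all distant alternatives at once. The proof also removes the tail conditions on the hyperpriors, replaces differentiability of the kernel by continuity, and yields an explicit exponential bound on the posterior probability.
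\end{abstract}

\section{Introduction}

A posterior distribution of a treatment effect is a sound basis for decisions only if enough data will correct the prior. \citet{hc} gave such a guarantee for a partially linear model whose two unknown functions have Gaussian process priors. Their Theorem~1 states that the posterior of the joint density almost surely concentrates on every $L_1$ neighborhood of the truth.

However, their proof rests on a long chain of results. It restricts both functions to a sieve of smooth functions and bounds the metric entropy of that sieve. It discards the complement by means of maximal inequalities for the derivatives of a Gaussian process, and it needs positive prior mass on balls in the supremum norm. These facts are passed to a general theorem of \citet{ggr}, which in turn combines tests over a covering of the sieve.

Our key idea is that all wrong regression functions reveal themselves in the same way. If the data came from any one of them, the residuals from the \emph{true} function would be Gaussian noise plus an independent shift, and hence would be too spread out. One statistic therefore detects all the alternatives, and there is no need to count them. This idea has three consequences. First, the sieve and the estimates attached to it disappear. Second, so do the assumptions that served those estimates. Third, the supremum norm plays no role, and the required prior mass follows from a variance computation in $L_2$.

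\begin{table}[h]
\centering
\caption{What the two proofs require.}
\label{tab}
\small
\begin{tabular}{lccc}
\toprule
Proof & Sieve and entropy & Kernel & Hyperprior tails\\
\midrule
\citet{hc} & yes & $2\alpha+2$ derivatives & restricted\\
\textbf{This paper} & no & continuous & arbitrary\\
\bottomrule
\end{tabular}
\end{table}

This paper makes \textbf{two contributions}:
\begin{itemize}
\item We prove the consistency theorem of \citet{hc} from textbook probability and Hilbert space facts. We invoke no consistency, testing, entropy, or small-ball theorem.
\item The same proof works under weaker assumptions (Table~\ref{tab}) and shows that the posterior mass at distance more than $\epsilon$ is at most $\exp\{-n\epsilon^4/64+o(n)\}$ (Section~\ref{sec:theory}).
\end{itemize}

\section{Preliminaries}

\subsection{Problem Setup}

Let $\bm X\in\mathbb R^d$ be the features, $T$ a binary or real-valued treatment, and $Y$ the outcome. Write $\bm Z=(\bm X,T)$. The model is
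\begin{equation}\label{model}
Y=\theta(\bm X)T+f(\bm X)+\varepsilon,\qquad
\varepsilon\sim\mathcal N(0,s_\varepsilon^{-1})\ \text{independent of }\bm Z,
\end{equation}
where $\theta$ describes the conditional average treatment effect. As in the theorem of \citet{hc}, the precision $s_\varepsilon>0$ is a known constant, and the law of $\bm Z$ does not depend on $(\theta,f)$.

The sample $\mathcal D_n$ consists of the first $n$ terms of an i.i.d.\ sequence $(\bm Z_i,Y_i)$ that follows \eqref{model} with the true functions $(\theta_0,f_0)$. The symbol $\E$ and the words ``almost surely'' refer to this true law. The joint density is $p_{\theta,f}(\bm z,y)=p(y|\bm z,\theta,f)p(\bm z)$, so for either type of treatment
\begin{equation}\label{L1}
\|p_{\theta,f}-p_{\theta_0,f_0}\|_{L_1}
=\E\int\bigl|p(y|\bm Z,\theta,f)-p(y|\bm Z,\theta_0,f_0)\bigr|\dd y .
\end{equation}
We must bound the posterior probability of
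\[
A_\epsilon=\bigl\{(\theta,f):\|p_{\theta,f}-p_{\theta_0,f_0}\|_{L_1}>\epsilon\bigr\}.
\]
This set is empty for $\epsilon\ge2$, so in the proofs we fix $0<\epsilon<2$.

\subsection{Priors}

Let $k_0$ be a covariance kernel on $\mathbb R^d$. Under the prior $\Pi$, the functions $\theta$ and $f$ are independent. Given positive hyperparameters $\tau_\theta\sim\Pi_{\tau_\theta}$ and $\lambda_\theta\sim\Pi_{\lambda_\theta}$, the function $\theta$ is a measurable zero-mean Gaussian process with covariance
\begin{equation}\label{cov}
\tau_\theta^{-1}k_0(\lambda_\theta\bm x,\lambda_\theta\bm x').
\end{equation}
The prior of $f$ has the same form, with $\tau_f\sim\Pi_{\tau_f}$ and $\lambda_f\sim\Pi_{\lambda_f}$.

\section{Proposed Approach}
\label{sec:approach}

This section writes the posterior in terms of residuals and then derives the estimate that replaces the sieve. Nothing in it depends on the form of the prior.

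\subsection{Posterior in Terms of Residuals}

Define the standardized residuals and the standardized error of a candidate $(\theta,f)$ by
\begin{align*}
R_i&=\sqrt{s_\varepsilon}\,\bigl\{Y_i-\theta_0(\bm X_i)T_i-f_0(\bm X_i)\bigr\},\\
h(\bm x,t)&=\sqrt{s_\varepsilon}\,\bigl\{(\theta-\theta_0)(\bm x)\,t+(f-f_0)(\bm x)\bigr\}.
\end{align*}
We suppress the dependence of $h$ on $(\theta,f)$, and write $(\bm Z,R)$ for a generic copy of $(\bm Z_i,R_i)$. The residual $R$ is independent of $\bm Z$ and has the standard normal density $\phi$. The likelihood ratio of $(\theta,f)$ to $(\theta_0,f_0)$ is
\begin{equation}\label{LR}
L_n=\prod_{i=1}^n\frac{\phi(R_i-h(\bm Z_i))}{\phi(R_i)}
=\exp\sum_{i=1}^n\Bigl\{R_ih(\bm Z_i)-\tfrac12h(\bm Z_i)^2\Bigr\},
\end{equation}
and Bayes' formula reads
\begin{equation}\label{bayes}
\Pi(A_\epsilon\mid\mathcal D_n)=\frac{N_n}{I_n},\qquad
N_n=\int_{A_\epsilon}L_n\dd\Pi,\qquad I_n=\int L_n\dd\Pi .
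\end{equation}
Here $0<I_n<\infty$, because $0<L_n\le\exp(\sum_iR_i^2/2)$.

\subsection{One Weight for All Alternatives}

We penalize large residuals with the weight
\[
w(r)=\sqrt{1+a}\;e^{-ar^2/2},\qquad a=\epsilon^2/4\in(0,1).
\]
On the logarithmic scale, this weight costs the truth at most $a^2/4$ per observation, and it costs every member of $A_\epsilon$ at least $a^2/2$.

\begin{lem}\label{lem}
We have $\E[\log w(R)]\ge-a^2/4$. Moreover, for every $(\theta,f)\in A_\epsilon$,
\begin{equation}\label{key}
\E\left[w(R)\,\frac{\phi(R-h(\bm Z))}{\phi(R)}\right]\le1-\frac{a^2}{2}.
\end{equation}
\end{lem}

\begin{proof}
The first claim holds because $\E[\log w(R)]=\{\log(1+a)-a\}/2$ and $\log(1+a)\ge a-a^2/2$.

Since $\int|\phi'|=\sqrt{2/\pi}<1$, we have $\int|\phi(r-u)-\phi(r)|\dd r\le\min\{|u|,2\}$ for all $u\in\mathbb R$. By \eqref{L1} and the Cauchy--Schwarz inequality, every $(\theta,f)\in A_\epsilon$ therefore satisfies
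\begin{equation}\label{far}
\E\bigl[\min\{h(\bm Z)^2,4\}\bigr]>\epsilon^2=4a .
\end{equation}
On the other hand, completing the square gives
\[
\int w(r)\phi(r-u)\dd r
=\exp\Bigl(-\frac{au^2}{2(1+a)}\Bigr)
\le\exp\Bigl(-\frac a4\min\{u^2,4\}\Bigr)
\le1-\frac a8\min\{u^2,4\},
\]
where we used $a<1$ and the inequality $e^{-v}\le1-v/2$ for $0\le v\le1$. Put $u=h(\bm Z)$, take the expectation over $\bm Z$, and apply \eqref{far}.
\end{proof}

\section{Theoretical Analysis}
\label{sec:theory}

\citet{hc} work under five assumptions, labeled (\textbf{P}), (\textbf{F}), (\textbf{T}), (\textbf{E}), and (\textbf{B}). We drop (\textbf{E}) and keep only the following consequences of the other four. Appendix~\ref{app:assumptions} makes the comparison.

\begin{description}
\item[(P$'$)] (\textbf{Continuity of priors}) The kernel $k_0$ is continuous, and $\Pi_{\lambda_\theta}$ and $\Pi_{\lambda_f}$ give positive mass to every nonempty open interval in $(0,\infty)$.
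\item[(F)] (\textbf{Bounded features}) The random vector $\bm X$ is bounded.
\item[(T$'$)] (\textbf{Approximable truth}) Each of $\theta_0$ and $f_0$ lies in the $L_2(\mathbb P_{\bm X})$-closure of the set of functions $\bm x\mapsto g(\lambda\bm x)$, where $\lambda>0$ and $g\in\operatorname{span}\{k_0(\cdot,\bm u):\bm u\in\mathbb R^d\}$.
\item[(B$'$)] (\textbf{Bounded second moment}) For some constant $C_2$, we have $\E[T^2|\bm X]\le C_2$ almost surely.
\end{description}

\begin{thm}\label{thm}
Under Assumptions {\rm(\textbf{P}$'$)}, {\rm(\textbf{F})}, {\rm(\textbf{T}$'$)}, and {\rm(\textbf{B}$'$)}, for every $\epsilon>0$,
\[
\limsup_{n\to\infty}\frac1n\log\Pi(A_\epsilon\mid\mathcal D_n)\le-\frac{\epsilon^4}{64}
\qquad\text{almost surely}.
\]
In particular, $\Pi\bigl((\theta,f):\|p_{\theta,f}-p_{\theta_0,f_0}\|_{L_1}>\epsilon\mid\mathcal D_n\bigr)\to0$ almost surely.
\end{thm}

\begin{proof}[Proof outline]
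Appendix~\ref{app:proof} contains the complete argument. Lemma~\ref{lem} and Markov's inequality show that the numerator $N_n$ in \eqref{bayes} is at most $\exp\{-na^2/4+o(n)\}$, whatever the prior. A series expansion of the Gaussian process shows that $\E[h(\bm Z)^2]$ is arbitrarily small with positive prior probability. Jensen's inequality then shows that the denominator $I_n$ is at least $\exp\{-o(n)\}$.
\end{proof}

\section{Related Work}

\subsection{Consistency Proofs with Sieves}

Bounding the numerator and the denominator of the posterior separately goes back to \citet{schwartz}. Our bound on the denominator is the classical one; see also \citet[Lemma~4]{bsw}. For the numerator, \citet{bsw} and \citet{ggr} use sieves of controlled entropy. \citet{gr} and \citet{cs} carried out this program for regression with Gaussian process priors. The assumptions and proof of \citet{hc}, whose theorem we reprove, closely parallel those of \citet{gr}.

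Our treatment of the prior mass also comes from this literature. Splitting a Gaussian series into a finite part and an independent tail is the method of \citet[Theorem~4]{gr}; see also \citet{tg}. They work in the supremum norm and so need uniform convergence of the random series. We work in $L_2$, where it is enough to add variances.

\subsection{Consistency Proofs without Entropy Bounds}

\citet{wh} avoid entropy conditions by raising the likelihood to a fractional power, which changes the posterior. \citet{walker} keeps the ordinary posterior and imposes a summability condition on the prior masses of a covering. \citet{rsm} give a test-free proof that convex sets separated from the truth lose their posterior mass.

Closest in spirit are the results that deduce strong consistency from Schwartz's weak consistency theorem by using the structure of the model. \citet{bfw} do so for parametric families, and \citet[Proposition~2]{bw} for Gaussian mixtures whose scale is bounded below. Lemma~\ref{lem} is a quantitative statement of this kind for regression. It says that the bounded statistic $w(R)$, which has mean $1$ under the truth, has mean at most $1-a^2/2$ throughout $A_\epsilon$. The passage from this fact to consistency is an instance of Schwartz's argument, which we write out in full.

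The product of the weights is a function of $\sum_iR_i^2$. It is thus a smooth form of the chi-square test, which is well known to detect signals without any smoothness assumption \citep[e.g.,][]{baraud}. These ingredients are not new. Our contribution is to observe that this one statistic can replace the entire sieve argument for model \eqref{model}.

\section{Conclusion}

We proved strong posterior consistency for the Gaussian-process-based partially linear model by weighting the likelihood with a function of the residuals. The prior enters only through its mass near the truth. The result therefore covers continuous kernels with rough sample paths and hyperpriors with arbitrary tails.

Like the original theorem, ours treats the noise precision as known, and the proof relies on this. If the precision were unknown, a wrong regression function combined with a smaller noise variance could reproduce the true law of the residuals, and a further argument would be needed.

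\appendix

\section{Assumptions for Theorem 1}
\label{app:assumptions}

We check that the hypotheses of \citet{hc} imply ours, so that Theorem~\ref{thm} contains their theorem. Assumption (\textbf{F}) is unchanged.

\begin{description}
\item[(P)] This asks for a kernel with continuous derivatives up to order $2\alpha+2$, where $\alpha\ge1$, and for fully supported $\Pi_{\lambda_\theta}$ and $\Pi_{\lambda_f}$. It gives (\textbf{P}$'$). The smoothness is worded in terms of $k_0(\bm x,\cdot)$, as in \citet{gr}. We read it, as both papers use it, to include joint continuity of $k_0$. Indeed, the support theorem on which their proofs rest \citep[Theorem~4]{gr} assumes a continuous kernel. Both proofs also work with continuous sample paths, which force the covariance of a Gaussian process to be jointly continuous.

\item[(T)] This places $\theta_0$ and $f_0$ in the reproducing kernel Hilbert space (RKHS) $\mathcal H$ of $k_0$. The span of the functions $k_0(\cdot,\bm u)$ is dense in $\mathcal H$, and $|g(\bm x)|\le\|g\|_{\mathcal H}\,k_0(\bm x,\bm x)^{1/2}$ for $g\in\mathcal H$. Convergence in $\mathcal H$ thus implies uniform convergence on the bounded feature space, and (\textbf{T}$'$) holds with $\lambda=1$. \citet{gr} use the term RKHS for the uniform closure of the functions $\sum_{l=1}^mc_lk_0(\lambda\,\cdot,\lambda\bm u_l)$, with $\lambda>0$ arbitrary. Assumption (\textbf{T}$'$) covers that meaning as well.

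\item[(B)] This bounds both $\E[T|\bm X]$ and $\E[T^2|\bm X]$. The second bound is (\textbf{B}$'$).

\item[(E)] This relates the tails of the hyperpriors to the growth of the sieve. We do not use it.
\end{description}

\section{Proof of Theorem 1}
\label{app:proof}

We establish three statements:
\begin{itemize}
\item[(i)] $\limsup_n n^{-1}\log N_n\le-a^2/4$ almost surely.
\item[(ii)] For every $\delta>0$, the set $B_\delta=\{(\theta,f):\E[h(\bm Z)^2]<\delta\}$ has positive prior probability.
\item[(iii)] $\liminf_n n^{-1}\log I_n\ge0$ almost surely.
\end{itemize}
Since $a^2/4=\epsilon^4/64$, the theorem follows from (i), (iii), and \eqref{bayes}.

\paragraph{(i) Numerator.}
Let $W_n=\prod_{i=1}^nw(R_i)$. By Tonelli's theorem, the independence of the observations, and \eqref{key},
\[
\E[W_nN_n]=\int_{A_\epsilon}\E[W_nL_n]\dd\Pi\le(1-a^2/2)^n\le e^{-na^2/2}.
\]
By Markov's inequality, the event $W_nN_n>n^2e^{-na^2/2}$ has probability at most $n^{-2}$. By the Borel--Cantelli lemma, it almost surely occurs for only finitely many $n$. The strong law of large numbers and Lemma~\ref{lem} give $n^{-1}\log W_n\to\E[\log w(R)]\ge-a^2/4$. Hence, almost surely,
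\[
\limsup_{n\to\infty}\frac1n\log N_n\le-\frac{a^2}2+\frac{a^2}4=-\frac{a^2}4 .
\]

\paragraph{(ii) Prior mass.}
Write $\|\cdot\|$ for the norm of $L_2(\mathbb P_{\bm X})$, and fix $\eta>0$. By (\textbf{T}$'$), there is a finite linear combination $g$ of the functions $k_0(\cdot,\bm u)$ such that the set
\[
\Lambda=\{\lambda>0:\|g(\lambda\,\cdot)-\theta_0\|<\eta\}
\]
is nonempty. This set is open, because $g$ is continuous and $\bm X$ is bounded. Thus $\Pi_{\lambda_\theta}(\Lambda)>0$ by (\textbf{P}$'$).

Condition on $\lambda_\theta=\lambda\in\Lambda$ and on any value $\tau_\theta=\tau>0$. The RKHS $\mathcal H$ of the continuous kernel $k_0$ is separable and contains $g$. Choose an orthonormal basis $(e_j)$ of $\mathcal H$ with $g=ce_1$ for some $c\in\mathbb R$, and put $\psi_j=\tau^{-1/2}e_j(\lambda\,\cdot)$. Parseval's identity gives $k_0(\bm u,\bm u')=\sum_je_j(\bm u)e_j(\bm u')$, so by (\textbf{P}$'$) and (\textbf{F}),
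\[
\sum_j\|\psi_j\|^2=\tau^{-1}\E[k_0(\lambda\bm X,\lambda\bm X)]<\infty .
\]
For independent standard normal variables $\xi_j$, the series $\sum_j\xi_j\psi_j$ therefore converges in mean square in $L_2(\mathbb P_{\bm X})$. Its sum is Gaussian with mean zero and covariance \eqref{cov}, so its law in $L_2(\mathbb P_{\bm X})$ is the conditional law of $\theta$. Take $J\ge1$ with $\sum_{j>J}\|\psi_j\|^2<\eta^2$, and consider the two independent events
\[
\Bigl\|\sum_{j\le J}\xi_j\psi_j-\theta_0\Bigr\|<\eta
\qquad\text{and}\qquad
\Bigl\|\sum_{j>J}\xi_j\psi_j\Bigr\|<\eta .
\]
The first has positive probability, because it asks $(\xi_1,\dots,\xi_J)$ to lie in an open set that contains $(c\sqrt\tau,0,\dots,0)$. The second has positive probability, because the squared norm in it has mean $\sum_{j>J}\|\psi_j\|^2<\eta^2$. Hence $\|\theta-\theta_0\|<2\eta$ with positive conditional probability. Integrating over $\tau$ and over $\lambda\in\Lambda$ gives $\Pi(\|\theta-\theta_0\|<2\eta)>0$.

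The same argument applies to $f$. By independence, $\|\theta-\theta_0\|$ and $\|f-f_0\|$ are both less than $2\eta$ with positive prior probability. On that event, (\textbf{B}$'$) gives
\[
\E[h(\bm Z)^2]\le2s_\varepsilon\bigl(C_2\|\theta-\theta_0\|^2+\|f-f_0\|^2\bigr)\le8s_\varepsilon(C_2+1)\eta^2,
\]
which is less than $\delta$ when $\eta$ is small enough.

\paragraph{(iii) Denominator.}
Fix $\delta>0$. By (ii), we may define $\nu=\Pi(\,\cdot\mid B_\delta)$. Since $I_n\ge\Pi(B_\delta)\int L_n\dd\nu$, Jensen's inequality and \eqref{LR} give
\[
\log I_n\ge\log\Pi(B_\delta)+\sum_{i=1}^nU_i,\qquad
U_i=\int\Bigl\{R_ih(\bm Z_i)-\tfrac12h(\bm Z_i)^2\Bigr\}\dd\nu .
\]
The $U_i$ are i.i.d., and $\E|U_i|\le\sqrt\delta+\delta/2$ by the definition of $B_\delta$. Because $R_i$ has mean zero and is independent of $\bm Z_i$, Fubini's theorem gives $\E[U_i]\ge-\delta/2$. By the strong law of large numbers, $\liminf_nn^{-1}\log I_n\ge-\delta/2$ almost surely. Letting $\delta\to0$ along a sequence proves (iii), and with it Theorem~\ref{thm}. \qed

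\end{document}
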